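# One pair is enough: rigidity and sharp stability of the LogDet loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss for learning the geometry of a process should not depend on the coordinates in which the process was recorded. Lecha, Bronstein and Jones showed that this requirement singles out the LogDet divergence among Bregman losses, provided invariance is exact and holds for every target, prediction and change of coordinates. We determine how much of this hypothesis is needed. In dimension at least two, **invariance at a single generic target–prediction pair already forces LogDet**, with no differentiability or strict convexity assumed. More generally, we give a necessary and sufficient condition for a set of pairs and a group of coordinate changes to force LogDet. The characterisation is also **stable**. The failure of invariance at one pair controls, linearly, the deviation from LogDet at all pairs. A Bregman loss that is invariant up to a factor $K$ lies within a factor $K$ of a multiple of LogDet, and this dimension-free constant is optimal.

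## 1 Introduction

The geometry of a diffusion process is encoded in the local covariance of its increments. This covariance can be learned by regression on observed transitions, but the regression takes place in coordinates fixed by a sensor or an encoder. When the model cannot fit the data exactly, the loss decides which errors to tolerate. A loss that depends on the coordinates then passes this dependence on to the learned geometry.

Lecha et al. (2026) address this with Intrinsic Geometry Matching (IGM). Training from individual transitions calls for a **Bregman divergence**, and their main theorem identifies the **LogDet divergence** as the only one, up to scale, that is unchanged by every invertible linear change of observation.

That theorem leaves room for two compromises. A practitioner might ask for invariance only for some kinds of prediction error, or only under some changes of observation. Alternatively, they might accept a loss that is only approximately invariant. Either relaxation could admit losses very different from LogDet. We describe exactly when the first admits any other loss, and bound sharply what the second can gain.

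**Main contributions:**

- **C1.** We characterise the groups and sets of pairs on which invariance forces LogDet. One generic pair suffices, for arbitrary convex generators (Theorem 3.2).
- **C2.** We show that approximate invariance at one such pair implies global closeness to LogDet, with the optimal linear rate (Theorem 4.1).
- **C3.** We show that invariance up to a factor $K$ implies agreement with a multiple of LogDet up to the same factor, and that this is sharp in every dimension $D\ge2$ (Theorem 4.2).

## 2 Background

### 2.1 Observation equivariance

For a diffusion observed in $\mathbb R^D$, the **carré du champ** is described by the matrix field
$$G(x)=\lim_{\tau\downarrow0}\tfrac1{2\tau}\,\mathbb E\big[(X_\tau-X_0)(X_\tau-X_0)^\top\mid X_0=x\big].$$
A change of observation with Jacobian $J$ at $x$ replaces $G(x)$ by $J\cdot G(x)$, where
$$J\cdot A:=JAJ^\top .$$

We write $\mathbb S^D$ for the real symmetric matrices and $\mathbb S^D_{++}$ for the positive definite ones. A **pair** $z=(A,B)$ consists of a target $A$ and a prediction $B$ in $\mathbb S^D_{++}$. Its **orbit** is the set of pairs $J\cdot z=(J\cdot A,J\cdot B)$ with $J\in\mathrm{GL}(D)$. Every orbit contains a pair $(\operatorname{diag}x,I)$. Such a pair is fixed by a reflection, so the group $\mathrm{GL}^+(D)$ of matrices with positive determinant has the same orbits.

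### 2.2 Bregman divergences

Under regularity conditions, the losses whose expectation is always minimised by the mean are exactly the Bregman divergences (Banerjee et al., 2005). We allow generators with kinks and flat pieces.

**Definition 2.1.** Let $\omega:\mathbb S^D_{++}\to\mathbb R$ be convex, and choose any subgradient $\sigma(B)\in\partial\omega(B)$ at each $B$. The resulting **Bregman divergence** is
$$\mathcal D(A,B)=\omega(A)-\omega(B)-\langle\sigma(B),A-B\rangle .$$

The generator $-\log\det$ gives the LogDet divergence, or Stein's loss (James and Stein, 1961):
$$\mathcal D_{\rm LD}(z)=\kappa(z)-\delta(z),\qquad \kappa(z)=\operatorname{tr}(B^{-1}A)-D,\qquad \delta(z)=\log\det(B^{-1}A).$$
Both $\kappa$ and $\delta$ are constant on orbits.

### 2.3 Characterisations of LogDet

The result we strengthen is the naturality proposition of Lecha et al. (2026, Section 4.2): a Bregman divergence with a strictly convex, differentiable generator is constant on *all* orbits if and only if it is a positive multiple of $\mathcal D_{\rm LD}$. Their proof passes to the Hessian by letting $A\to B$, so it uses invariance at arbitrarily close pairs.

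The scalar case appears in volatility forecasting (Patton, 2011). In **information geometry**, Ohara and Eguchi (2013) studied generators that depend only on the determinant, whose geometry is $\mathrm{SL}(D)$-invariant; see also Kanamori and Ohara (2010). Ishi (n.d.) proved the converse, that every $\mathrm{SL}(D)$-invariant Hessian metric has such a potential. We use this idea in Lemma A.5. Other work characterises $-\log\det$ as a self-scaled barrier (Hauser and Lim, 2002), finds the maps preserving a given divergence (Molnár et al., 2016), or expresses invariant divergences through maximal invariants (Nielsen and Okamura, 2026). We know of no earlier single-pair characterisation or stability theorem for congruence invariance.

## 3 How much invariance determines LogDet?

Two kinds of pair turn out to be exceptional.

**Definition 3.1.** A pair $z=(A,B)$ is **proportional** if $A$ is a scalar multiple of $B$. It is **calibrated** if $\kappa(z)=0$. It is **generic** if it is neither.

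A proportional prediction is wrong only in its scale. A calibrated prediction has the best possible scale, since $t\mapsto\mathcal D_{\rm LD}(A,tB)$ is then minimised at $t=1$. For $D\geq2$, the generic pairs form an open set of full measure.

**Theorem 3.2 (Exact criterion for LogDet).** *Let $D\ge2$, let $\mathcal H$ be a subgroup of $\mathrm{GL}(D)$, and let $\mathcal Z$ be a set of pairs. These three statements are equivalent.*

1. *Every Bregman divergence satisfying $\mathcal D(J\cdot z)=\mathcal D(z)$ for all $J\in\mathcal H$ and $z\in\mathcal Z$ equals $a\,\mathcal D_{\rm LD}$ everywhere, for some $a\ge0$.*
2. *The same holds for every Bregman divergence with a smooth, strictly convex generator.*
3. *All of the following hold:*
   - *(a) the closure of $\mathcal H$ contains $\mathrm{GL}^+(D)$;*
   - *(b) some pair in $\mathcal Z$ is not proportional;*
   - *(c) some pair in $\mathcal Z$ is not calibrated, or $\{\delta(z):z\in\mathcal Z\}$ generates a dense subgroup of $\mathbb R$.*

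*In particular, constancy on the orbit of a single pair forces LogDet if and only if that pair is generic.*

**Which pairs suffice.** The orbits form a $D$-parameter family, and the theorem replaces all of them by one. For $D=2$, the pair $(\operatorname{diag}(2,1),I)$ suffices. Neither of the calibrated pairs $(\operatorname{diag}(\frac32,\frac12),I)$ and $(\operatorname{diag}(\frac53,\frac13),I)$ suffices alone. Together they do, because $\log\frac34/\log\frac59$ is irrational. This arithmetic behaviour resembles the two-radius theorems of integral geometry (Zalcman, 1972).

**Which observations suffice.** A family of nonlinear observation changes acts through its Jacobians. By (a), invariance under all volume-preserving maps does not determine the loss, even when imposed at every pair. The same is true of triangular maps and of conformal maps.

**Why one pair is enough.** Constancy on one non-proportional orbit makes the Hessian of the generator vanish in certain complex directions. As a result, the loss at *any* pair varies polynomially under shears. Convexity makes these polynomials bounded, and hence constant. What remains is a scalar difference–differential equation in $\log\det B$, whose periodic solutions account for (c). Appendix A gives the proof.

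> **Principle 1: one generic error determines the loss.** If a Bregman loss assigns one generic prediction error the same cost under every observation, it is a multiple of LogDet.

## 4 Approximately invariant losses

### 4.1 Stability from one pair

Theorem 3.2 remains true quantitatively when the loss is allowed to vary along the orbit.

**Theorem 4.1 (Linear stability from one pair).** *Let $D\ge2$ and let $z_0$ be generic. There is a constant $c(z_0)<\infty$ with the following property. If $\mathcal D$ is a Bregman divergence, $a\ge0$, and*
$$|\mathcal D(J\cdot z_0)-a\,\mathcal D_{\rm LD}(z_0)|\le\varepsilon\qquad\text{for all }J\in\mathrm{GL}(D),$$
*then every pair $z$ satisfies*
$$|\mathcal D(z)-a\,\mathcal D_{\rm LD}(z)|\le c(z_0)\,\varepsilon\Big(\mathcal D_{\rm LD}(z)+\sqrt{\mathcal D_{\rm LD}(z)}\Big).\tag{1}$$
*The linear rate in $\varepsilon$ is optimal, and neither term in the bracket can be removed.*

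The proof is in Appendix B. It uses compactness, so it does not give an explicit value of $c(z_0)$.

### 4.2 The optimal dimension-free constant

When approximate invariance is known at all pairs, we can find the best constant. Say that $\mathcal D$ is **$K$-invariant**, for $K\geq1$, if $\mathcal D(J\cdot z)\le K\,\mathcal D(z)$ for every pair $z$ and every $J\in\mathrm{GL}(D)$.

**Theorem 4.2 (Sharp stability).** *Let $D\ge1$. If a Bregman divergence $\mathcal D$ is bounded on each orbit, there is a single $a\ge0$ such that*
$$\inf_J\mathcal D(J\cdot z)\le a\,\mathcal D_{\rm LD}(z)\le\sup_J\mathcal D(J\cdot z)\qquad\text{for every pair }z.\tag{2}$$
*Consequently, every $K$-invariant Bregman divergence satisfies*
$$K^{-1}a\,\mathcal D_{\rm LD}\le\mathcal D\le K a\,\mathcal D_{\rm LD}.\tag{3}$$
*For every $D\ge2$ and $K>1$, the ratio $K^2$ between the two constants is optimal, even among smooth, strictly convex generators.*

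The case $K=1$ recovers the characterisation of Lecha et al. (2026). The proof, in Appendix C, averages over diagonal matrices with an invariant mean, a device used in the stability theory of functional equations by Székelyhidi (1986).

**Consequence for training.** Let $\mathcal D\not\equiv0$ be $K$-invariant. Take a positive definite target field $G$, any class of positive definite models $G^\theta$, and a change of observation with invertible Jacobians $J_x$. Suppose $\hat\theta$ minimises $\mathbb E\,\mathcal D(J_X\cdot G(X),J_X\cdot G^\theta(X))$. Applying (3) on both sides of the minimising inequality gives
$$\mathbb E\,\mathcal D_{\rm LD}\big(G(X),G^{\hat\theta}(X)\big)\le K^2\inf_\theta\mathbb E\,\mathcal D_{\rm LD}\big(G(X),G^\theta(X)\big).$$

> **Principle 2: nearly invariant training is nearly IGM.** Minimising a nonzero $K$-invariant Bregman loss minimises the LogDet risk up to a factor $K^2$, whatever the dimension, observation or model class.

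## 5 Conclusion

We identified exactly which invariance requirements force a Bregman loss on positive definite matrices to be LogDet. The observation group must approximate every orientation-preserving matrix, but a single generic pair is enough and no smoothness is needed. The characterisation survives approximation, with a linear rate from one pair and an optimal dimension-free constant from all pairs. An explicit bound on the constant in Theorem 4.1 remains open.

---

## Notation

For any $f\in C^1(\mathbb S^D_{++})$, convex or not, put
$$\mathcal D_f(A,B)=f(A)-f(B)-\langle\nabla f(B),A-B\rangle,\qquad f^J(B)=f(J\cdot B).$$
Then $\mathcal D_{f^J}(z)=\mathcal D_f(J\cdot z)$, and $\mathcal D_f\equiv0$ exactly when $f$ is affine. For these functions and for all Bregman divergences, **the difference $\mathcal D(\cdot,B)-\mathcal D(\cdot,C)$ is affine**.

The local norm $\|H\|_B=\|B^{-1/2}HB^{-1/2}\|_{\rm F}$ satisfies $\|J\cdot H\|_{J\cdot B}=\|H\|_B$. Its square is the Hessian of $-\log\det$ at $B$. For $f\in C^2$ and $H=A-B$, Taylor's formula reads
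$$\mathcal D_f(A,B)=\int_0^1(1-t)\,\nabla^2f(B+tH)[H,H]\,dt.\tag{4}$$
If $f=V\circ\log\det$, $z=(A,B)$ and $u=\log\det B$, then
$$\mathcal D_f(z)=V(u+\delta(z))-V(u)-\kappa(z)V'(u).\tag{5}$$

**Convex functions.** We use three facts about a finite convex function $\omega$ on an open convex set (Rockafellar, 1970, Theorem 10.4, Corollary 24.5.1, Theorems 25.5–25.6).

- It is locally Lipschitz and differentiable almost everywhere.
- Every subgradient selection is continuous at each point of differentiability.
- Each $\partial\omega(B)$ is the closed convex hull of the limits of $\nabla\omega(B_n)$ along points of differentiability $B_n\to B$.

**Smoothing.** Let $\rho$ be a smooth, compactly supported probability density for a right Haar measure on $\mathrm{GL}^+(D)$. For $f$ convex or $C^1$, define
$$f_\rho(B)=\int\rho(J)f(J\cdot B)\,dJ=\int\rho(JB^{-1/2})f(JJ^\top)\,dJ.$$
The second expression shows that $f_\rho$ is smooth. It is convex if $f$ is, and $f_\rho\to f$ pointwise as the support of $\rho$ shrinks to $I$. Since $J\mapsto J\cdot B$ is a submersion, $f$ is differentiable at $J\cdot B$ for almost every $J$. Dominated convergence therefore gives
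$$\mathcal D_{f_\rho}(z)=\int\rho(J)\,\mathcal D_f(J\cdot z)\,dJ.\tag{6}$$

## A Rigidity of the LogDet divergence

We first propagate boundedness from one orbit to all orbits. We then derive a differential equation from constancy on one orbit, and classify its solutions with bounded divergence. A lemma on subgroups prepares the necessity part of Theorem 3.2. Throughout this appendix, $D\ge2$.

**Lemma A.1 (Spanning by conjugates).** *If $H\in\mathbb S^D$ is not scalar and $\operatorname{tr}H\ne0$, its orthogonal conjugates span $\mathbb S^D$.*

*Proof.* Diagonalise $H$ and subtract the conjugate that swaps two distinct eigenvalues. The result is a nonzero multiple of $e_ie_i^\top-e_je_j^\top$, whose conjugates span the traceless symmetric matrices. The matrix $H$ supplies the remaining dimension. ∎

For a function $E$ on pairs, write
$$\|E\|_{\rm loc}=\sup\{|E(A,B)|:\|A-B\|_B\le\tfrac12\}.$$

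**Lemma A.2 (Propagation of boundedness).** *If a Bregman divergence $\mathcal D$ is bounded on the orbit of a non-proportional pair $(A_0,B_0)$, then it is bounded on every orbit, and $\|\mathcal D\|_{\rm loc}<\infty$.*

*Proof.* Let $S(z)=\sup_J\mathcal D(J\cdot z)\in[0,\infty]$. This function is constant on orbits and convex in its first argument.

Put $C_t=(1-t)B_0+tA_0$ for $0<t<1$. Since $\mathcal D(\cdot,B_0)-\mathcal D(\cdot,C_t)$ is affine,
$$t\,\mathcal D(A_0,C_t)+(1-t)\,\mathcal D(B_0,C_t)=t\,\mathcal D(A_0,B_0)-\mathcal D(C_t,B_0)\le t\,\mathcal D(A_0,B_0).$$
The same holds after applying any $J$. Hence $S(A_0,C_t)$ and $S(B_0,C_t)$ are finite.

The matrix $H=C_t^{-1/2}(A_0-B_0)C_t^{-1/2}$ is not scalar, since otherwise $A_0$ and $B_0$ would both be multiples of $C_t$. Its trace is $\frac d{dt}\log\det C_t$, which is strictly decreasing in $t$. Fix $t$ with $\operatorname{tr}H\ne0$.

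The set $\{A:S(A,I)<\infty\}$ is convex, is invariant under orthogonal conjugation, and contains $I+(1-t)H$ and $I-tH$. By Lemma A.1 it contains a neighbourhood of $I$. So there is $r>0$ such that $S(A,B)<\infty$ whenever $\|A-B\|_B<r$.

Now suppose $\|C-B\|_B<r$, and consider the affine functions
$$A\mapsto\mathcal D(J\cdot A,J\cdot B)-\mathcal D(J\cdot A,J\cdot C).$$
They are bounded in $J$ at each $A$ near $C$. Every matrix is an affine combination of matrices near $C$, so they are bounded in $J$ at each $A$. Thus $S(A,B)$ is finite if and only if $S(A,C)$ is.

For fixed $A$, finiteness of $S(A,B)$ is therefore locally constant in $B$. It holds at $B=A$, so it holds everywhere by connectedness. Finally, the finite convex function $S(\cdot,I)$ is bounded on the compact ball $\|A-I\|_{\rm F}\le\frac12$, which gives $\|\mathcal D\|_{\rm loc}<\infty$. ∎

A **null matrix** is a complex matrix $N=(e+ie')(e+ie')^\top$ with $e,e'\in\mathbb R^D$ orthonormal. It satisfies $N^2=0$, and
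$$N=P+iQ,\qquad P=ee^\top-e'e'^\top,\qquad Q=ee'^\top+e'e^\top.$$
Since $\bar N$ is also null, the null matrices span the complex traceless symmetric matrices. We extend Hessians to complex arguments bilinearly.

**Lemma A.3 (A local equation from one orbit).** *Let $f$ be smooth, and let $\mathcal D_f$ be constant on the orbit $\Omega$ of a non-proportional pair. Then*
$$\nabla^2f^J(I)[N,N]=0\qquad\text{for all }J\in\mathrm{GL}(D)\text{ and all null }N.\tag{7}$$

*Proof.* Each $f^J$ satisfies the hypothesis, so we may take $J=I$. Write $g=\nabla^2f(I)$, and let $e,e'$ define $N$. Choose $(A,I)\in\Omega$ such that $e,e'$ are eigenvectors of $A$ with eigenvalues $\lambda\ne\lambda'$. Set
$$X=e'e^\top-ee'^\top,\qquad A_\theta=\exp(\theta X)\cdot A,\qquad H_\theta=A_\theta-I.$$
Then $(A_\theta,I)\in\Omega$ and $\dot H_\theta=XA_\theta-A_\theta X$.

The matrices $J_t=\exp(tA_\theta X)$ fix $A_\theta$, because $(A_\theta X)A_\theta+A_\theta(A_\theta X)^\top=0$. So $\mathcal D_f(A_\theta,J_t\cdot I)$ is constant in $t$. At $t=0$, the curve $J_t\cdot I$ has velocity $-\dot H_\theta$. In general,
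$$\partial_B\mathcal D_f(A,B)[Y]=-\nabla^2f(B)[Y,A-B],$$
so differentiating at $t=0$ gives $g(\dot H_\theta,H_\theta)=0$. Hence $g(H_\theta,H_\theta)$ is constant in $\theta$.

With $\beta=(\lambda-\lambda')/4\ne0$ and a matrix $H'$ independent of $\theta$,
$$H_\theta=H'+2\beta(P\cos2\theta+Q\sin2\theta)=H'+\beta\big(\exp(-2i\theta)N+\exp(2i\theta)\bar N\big).$$
The coefficient of $\exp(-4i\theta)$ in $g(H_\theta,H_\theta)$ is $\beta^2g(N,N)$, and it must vanish. ∎

**Lemma A.4 (Bounded solutions are shear-invariant).** *If a smooth $f$ satisfies (7) and $\mathcal D_f$ is bounded on each orbit, then $\mathcal D_f(J\cdot z)=\mathcal D_f(z)$ for all pairs $z$ and all $J\in\mathrm{SL}(D)$.*

*Proof.* Put $F(J)=f(JJ^\top)$. For a real matrix $X$, let $R_X$ act on smooth functions on $\mathrm{GL}(D)$ by
$$R_X\varphi(J)=\tfrac d{dt}\varphi(J\exp tX)\big|_{t=0}.$$
Extend this complex-linearly in $X$. Then $[R_X,R_Y]=R_{[X,Y]}$.

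If $X$ is skew-symmetric, then $R_XF=0$. For real symmetric $X,Y$, differentiating $f^J(\exp(sX)\exp(2tY)\exp(sX))$ in $s$ and $t$ at zero gives
$$R_XR_YF(J)=4\,\nabla^2f^J(I)[X,Y]+2\,df^J(I)[XY+YX].$$
This identity extends bilinearly to complex symmetric matrices. By (7) and $N^2=0$, we get $R_N^2F=0$ for every null $N$.

Choose a basis of $\mathfrak{sl}_D(\mathbb C)$ consisting of null matrices $N_1,\dots,N_m$ and skew-symmetric matrices. Let $W$ be the span of all words $R_{X_1}\cdots R_{X_k}F$, with $k\ge0$ and letters from this basis. Reordering the letters changes a word only by a combination of shorter words. A word of length greater than $m$ contains a skew-symmetric letter or a repeated $N_j$. Moving that letter, or both copies of $N_j$, next to $F$ gives zero. By induction, $W$ is spanned by the words of length at most $m$. So $n=\dim W$ is finite.

Let $X$ be a real nilpotent matrix of rank one. It is similar to $e_1e_2^\top$, so $[Y,X]=2X$ for some traceless $Y$. On $W$, for every $k\geq1$,
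$$2\operatorname{tr}R_X^k=\operatorname{tr}\big([R_Y,R_X]R_X^{k-1}\big)=0.$$
Hence $R_X$ is nilpotent on $W$, and $R_X^nF=0$.

For such an $X$, define
$$f_s(B)=f(\exp(sX)\cdot B)=F\big(B^{1/2}\exp(sB^{-1/2}XB^{1/2})\big).$$
The matrix $B^{-1/2}XB^{1/2}$ is again nilpotent of rank one, so $\partial_s^nf_s(B)=0$ for all $s$ and $B$. It follows that $\mathcal D_f(\exp(sX)\cdot z)=\mathcal D_{f_s}(z)$ is a polynomial in $s$. It is bounded, so it is constant. The shears $\exp(sX)$ generate $\mathrm{SL}(D)$. ∎

**Lemma A.5 (Smooth rigidity).** *Let $\mathcal Z$ satisfy (b) and (c). Let $f$ be smooth, not necessarily convex. If $\mathcal D_f$ is bounded on each orbit and constant on the orbit of each $z\in\mathcal Z$, then $\mathcal D_f=a\,\mathcal D_{\rm LD}$ for some $a\in\mathbb R$.*

*Proof.* We may assume $f$ is not affine. By Lemmas A.3 and A.4, $f^J-f$ is affine for all $J\in\mathrm{SL}(D)$.

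We pass to an invariant potential, as in Ishi (n.d.). The span of $f$ and the affine functions is a finite-dimensional smooth representation of $\mathrm{SL}(D)$. Such representations are completely reducible, by Weyl's theorem. So the affine functions have an invariant complementary line, spanned by $f+\ell$ for some affine $\ell$. The function $(f+\ell)^J-(f+\ell)$ is affine and lies on this line, so it is zero. Since $\mathrm{SL}(D)$ is transitive on each level set of $\det$, we obtain $f+\ell=V\circ\log\det$ with $V$ smooth.

Take a pair with $A\neq B$ and $\delta=0$, so that $\kappa>0$. By (5), $\mathcal D_f$ takes the values $-\kappa V'(u)$, $u\in\mathbb R$, on its orbit. Thus $p=V'$ is bounded.

For $z\in\mathcal Z$, the right side of (5) is constant in $u$. Differentiating gives
$$p(u+\delta(z))-p(u)-\kappa(z)p'(u)=0.$$
Taking Fourier transforms of tempered distributions, $\hat p$ is supported on the real zeros of
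$$\exp(i\delta(z)\xi)-1-i\kappa(z)\xi.$$
At such a zero, the real part gives $\delta(z)\xi\in2\pi\mathbb Z$, and the imaginary part then gives $\kappa(z)\xi=0$. By (c), only $\xi=0$ satisfies both conditions for every $z\in\mathcal Z$. So $p$ is a polynomial. Being bounded, it is a constant $-a$, and (5) gives $\mathcal D_f=a\,\mathcal D_{\rm LD}$. ∎

**Lemma A.6 (Transitive irreducible groups).** *A closed subgroup $\mathcal H\le\mathrm{GL}(D)$ that is transitive on $\mathbb S^D_{++}$ and irreducible on $\mathbb R^D$ contains $\mathrm{GL}^+(D)$.*

*Proof.* Let $\mathfrak h$ be its Lie algebra. Orbit maps of a transitive Lie group action are submersions, and transitivity is preserved by conjugation. So, in every basis of $\mathbb R^D$,
$$\{X+X^\top:X\in\mathfrak h\}=\mathbb S^D.\tag{8}$$

The sum of the minimal nonzero $\mathfrak h$-invariant subspaces is $\mathcal H$-invariant, so it is $\mathbb R^D$. Thus $\mathfrak h$ acts completely reducibly. If it were reducible, it would be block diagonal in some basis, contradicting (8). So $\mathfrak h$ is irreducible.

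Suppose a non-scalar matrix commutes with $\mathfrak h$. By Schur's lemma it generates a copy of $\mathbb C$, so $\mathfrak h$ commutes with some $j$ satisfying $j^2=-I$. In a basis where $j$ is skew-symmetric, (8) shows that $j$ commutes with every symmetric matrix. This would make $j$ scalar, which is impossible. So the centre of $\mathfrak h$ consists of scalars.

We now use two classical results. A completely reducible real linear Lie algebra is the direct sum of its centre and a semisimple ideal (Jacobson, 1962, Chapter III). A semisimple subalgebra of $\mathfrak{gl}_D(\mathbb R)$ is closed under transposition in a suitable basis (Mostow, 1955). In that basis $\mathfrak h$ is closed under transposition, so (8) gives $\mathbb S^D\subseteq\mathfrak h$. Commutators of symmetric matrices span the skew-symmetric ones. Hence $\mathfrak h=\mathfrak{gl}_D(\mathbb R)$. ∎

**Proof of Theorem 3.2.** The implication $1\Rightarrow2$ is immediate.

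*Proof of $3\Rightarrow1$.* Let $\mathcal D$ have generator $\omega$, and let $z=(A,B)\in\mathcal Z$. Suppose $J\in\mathrm{GL}^+(D)$ and $\omega$ is differentiable at $J\cdot B$. Then $\mathcal D$ is continuous at $J\cdot z$, so (a) gives $\mathcal D(J\cdot z)=\mathcal D(z)$. This covers almost every $J\in\mathrm{GL}^+(D)$. By (6), $\mathcal D_{\omega_\rho}$ equals $\mathcal D(z)$ on the whole orbit of $z$.

Lemmas A.2 and A.5 now give $\mathcal D_{\omega_\rho}=a\,\mathcal D_{\rm LD}$. Evaluating at a non-proportional $z_0\in\mathcal Z$ shows that $a=\mathcal D(z_0)/\mathcal D_{\rm LD}(z_0)\ge0$, independently of $\rho$. Therefore $\omega+a\log\det$ is a pointwise limit of affine functions, and is affine. In particular $\omega$ is differentiable, and $\mathcal D=a\,\mathcal D_{\rm LD}$.

*Proof of $2\Rightarrow3$.* For each condition that fails, we construct a smooth, strictly convex counterexample.

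*Suppose (b) fails.* Take $\omega(B)=-\log\det B-\log\operatorname{tr}B$. Its divergence is $\mathcal D_{\rm LD}+(r-1-\log r)$, where $r=\operatorname{tr}A/\operatorname{tr}B$. This is constant on the orbit of every proportional pair. The extra term is not identically zero but vanishes at some pairs with $A\ne B$, so it is not a multiple of $\mathcal D_{\rm LD}$.

*Suppose (c) fails.* Then there is $T>0$ such that $\kappa(z)=0$ and $\delta(z)\in T\mathbb Z$ for all $z\in\mathcal Z$. Take $\omega=V\circ\log\det$ with $V(u)=-u+\eta\sin(2\pi u/T)$. Its Hessian is
$$-V'(u)\|H\|_B^2+V''(u)\big(\operatorname{tr}B^{-1}H\big)^2.$$
This is positive definite for small $\eta>0$, since $(\operatorname{tr}B^{-1}H)^2\le D\|H\|_B^2$. By (5), $\mathcal D_\omega=-\delta(z)$ on the orbit of each $z\in\mathcal Z$. On an orbit with $\delta=0$ and $\kappa>0$, it equals $-\kappa V'(u)$, which is not constant.

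*Suppose (a) fails.* Replace $\mathcal H$ by its closure. By Lemma A.6 it is reducible or not transitive.

If $\mathcal H$ is reducible, choose a linear surjection $\pi:\mathbb R^D\to\mathbb R^k$, with $0<k<D$, whose kernel is $\mathcal H$-invariant. Each $J\in\mathcal H$ then satisfies $\pi J=J'\pi$ for some $J'\in\mathrm{GL}(k)$. The generator $-\log\det B-\log\det(\pi B\pi^\top)$ has the $\mathcal H$-invariant divergence
$$\mathcal D_{\rm LD}(A,B)+\mathcal D_{\rm LD}(\pi A\pi^\top,\pi B\pi^\top).$$
Again the extra term is not identically zero but vanishes at some pairs with $A\neq B$.

If $\mathcal H$ is not transitive, choose $B_1,B_2\in\mathbb S^D_{++}$ in different $\mathcal H$-orbits. The action on $\mathbb S^D_{++}=\mathrm{GL}(D)/\mathrm O(D)$ is proper, so these orbits are closed. Choose a smooth, compactly supported $\chi\ge0$ with $\chi(B_1)>0$ whose support misses $\mathcal H\cdot B_2$. Using a right Haar measure, put
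$$f(B)=\int_{\mathcal H}\chi(J\cdot B)\,dJ.$$
By properness, $f$ is smooth and supported in the closed set $\mathcal H\cdot\operatorname{supp}\chi$. It is $\mathcal H$-invariant, so the norm of $\nabla^2f(B)$ relative to $\|\cdot\|_B$ is bounded by its maximum on $\operatorname{supp}\chi$. Thus $-\log\det+\eta f$ is strictly convex for small $\eta>0$, and its divergence is $\mathcal H$-invariant. The function $f$ vanishes near $B_2$ and is positive at $B_1$, so it is not real analytic. The generator therefore cannot be a multiple of $\log\det$ plus an affine function. ∎

## B Stability from one pair

We show that the local norm controls a divergence everywhere. We then bound the local norm by the values on one generic orbit.

**Lemma B.1 (Local-to-global bound).** *Every $f\in C^1(\mathbb S^D_{++})$ with $M=\|\mathcal D_f\|_{\rm loc}<\infty$ satisfies*
$$|\mathcal D_f|\le112\,M\big(\mathcal D_{\rm LD}+\sqrt{\mathcal D_{\rm LD}}\big).$$

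*Proof.* Suppose $\|C-B\|_B\le\frac18$. Then $\frac78B\preceq C\preceq\frac98B$, so
$$\tfrac89\|H\|_B\le\|H\|_C\le\tfrac87\|H\|_B\qquad\text{for all }H.\tag{9}$$
If $\|H\|_B\le\frac14$, then $\|B\pm H-C\|_C\le\frac87\cdot\frac38<\frac12$. So the affine function $\mathcal D_f(\cdot,B)-\mathcal D_f(\cdot,C)$ has absolute value at most $2M$ at $B\pm H$. Its gradient is $\nabla f(C)-\nabla f(B)$. Subtracting the two values and rescaling $H$ gives
$$|\langle\nabla f(C)-\nabla f(B),H\rangle|\le8M\|H\|_B\qquad\text{for all }H.\tag{10}$$

Now fix a pair with $H=A-B\ne0$. Put $B_t=B+tH$, $\nu(t)=\|H\|_{B_t}$ and $L=\mathcal D_{\rm LD}(A,B)$. By (4),
$$L=\int_0^1\!\!\int_0^t\nu(s)^2\,ds\,dt.$$
Define $t_0=0$ and $t_{i+1}=t_i+1/(8\nu(t_i))$, stopping once $1$ is reached or passed. This takes finitely many steps, since $\nu$ is bounded on $[0,1]$. For each $i\geq1$ with $t_i\le1$, (9) gives
$$\int_{t_{i-1}}^{t_i}\nu^2\ge\tfrac8{81}\nu(t_{i-1})\ge\tfrac1{12}\nu(t_i).$$
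Summing (10) over the steps up to $t\in[0,1]$, we obtain
$$|\langle\nabla f(B_t)-\nabla f(B),H\rangle|\le8M\sum_{t_i\le t}\nu(t_i)\le8M\Big(\nu(0)+12\int_0^t\nu^2\Big).$$
Integrating over $t$ gives $|\mathcal D_f(A,B)|\le8M(\nu_0+12L)$, where $\nu_0=\nu(0)$.

It remains to bound $\nu_0$. From $B_t\preceq(1+t\nu_0)B$ we get $\nu(t)\ge\nu_0/(1+t\nu_0)$. Hence $\int_0^t\nu^2\ge t\nu_0^2/(1+\nu_0)$, and $2L(1+\nu_0)\ge\nu_0^2$. So $\nu_0\le2L+\sqrt{2L}$, and the claim follows. ∎

**Lemma B.2 (One orbit controls the local norm).** *Let $\Omega$ be the orbit of a generic pair. There is $c<\infty$ such that*
$$\|\mathcal D_f\|_{\rm loc}\le c\,\sup_\Omega|\mathcal D_f|$$
*for every $f\in C^1(\mathbb S^D_{++})$ with $\|\mathcal D_f\|_{\rm loc}<\infty$.*

*Proof.* Otherwise there are $f_n$ with $\|\mathcal D_{f_n}\|_{\rm loc}=1$ and $\sup_\Omega|\mathcal D_{f_n}|\to0$. Replacing $f_n$ by some $f_n^{J_n}$, we may assume $|\mathcal D_{f_n}(A_n,I)|\ge\frac12$ for some $A_n$ with $\|A_n-I\|_{\rm F}\le\frac12$. Subtracting an affine function, we may also assume $f_n=\mathcal D_{f_n}(\cdot,I)$.

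By Lemma B.1, both $\mathcal D_{f_n}$ and $f_n$ are locally bounded, uniformly in $n$. The identity
$$\langle\nabla f_n(B),A-B\rangle=f_n(A)-f_n(B)-\mathcal D_{f_n}(A,B)\tag{11}$$
shows that the gradients are too. By Arzelà–Ascoli, a subsequence of $f_n$ converges locally uniformly to some $f$.

The gradients also converge. If $(I+H,I)\in\Omega$, genericity says that $H$ is not scalar and $\operatorname{tr}H\ne0$. By Lemma A.1, there is a basis $(H_j)$ of $\mathbb S^D$ with $(I+H_j,I)\in\Omega$ for all $j$. Apply (11) with $A=B+B^{1/2}H_jB^{1/2}$. Then $(A,B)\in\Omega$, so the right side converges locally uniformly in $B$. The matrices $B^{1/2}H_jB^{1/2}$ form a continuously varying basis, so $\nabla f_n$ converges locally uniformly.

Thus $f\in C^1$ and $\mathcal D_{f_n}\to\mathcal D_f$ locally uniformly. The limit satisfies $\|\mathcal D_f\|_{\rm loc}\le1$ and vanishes on $\Omega$. By (6), each $\mathcal D_{f_\rho}$ has the same two properties. Lemmas B.1 and A.5 make $\mathcal D_{f_\rho}$ a multiple of $\mathcal D_{\rm LD}$, and vanishing on $\Omega$ makes that multiple zero. So each $f_\rho$ is affine, and so is $f$. This contradicts $|\mathcal D_f(A,I)|\ge\frac12$ at a limit point $A$ of $(A_n)$. ∎

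**Proof of Theorem 4.1.** Let $\omega$ generate $\mathcal D$, and put $f=\omega_\rho+a\log\det$. By (6), $|\mathcal D_f|\le\varepsilon$ on the orbit of $z_0$. Lemma A.2, applied to $\mathcal D_{\omega_\rho}$ and to $\mathcal D_{\rm LD}$, gives $\|\mathcal D_f\|_{\rm loc}<\infty$. Lemmas B.2 and B.1 then prove (1) for $\mathcal D_{\omega_\rho}$, with $c(z_0)=112\,c$.

Shrinking the support of $\rho$ proves (1) for $\mathcal D$ at every pair $(A,B)$ for which $\omega$ is differentiable at $B$. At any other $B$, the subgradient $\sigma(B)$ lies in the closed convex hull of limits of gradients. Inequality (1) is preserved by these limits and convex combinations, so it holds at all pairs.

For optimality, write $u=\log\det B$, take $0<\eta<1$, and set
$$\omega=-u+\eta|u|,\qquad \sigma(B)=(-1+\eta\operatorname{sgn}u)B^{-1},\qquad\operatorname{sgn}0=0.$$
The generator is the maximum of two convex functions, and $\sigma$ is a subgradient selection. The error $E=\mathcal D-\mathcal D_{\rm LD}$ is
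$$E=\eta\big(|u+\delta|-|u|-\kappa\operatorname{sgn}u\big).$$
So the hypothesis holds with $a=1$ and $\varepsilon=\eta(|\delta(z_0)|+|\kappa(z_0)|)$. At $(tI,I)$ we have $E=\eta D|\log t|$, which has order $\eta\sqrt{\mathcal D_{\rm LD}}$ as $t\to1$. At $(tI,2I)$ with $t>1$ we have $E=-\eta\,\mathcal D_{\rm LD}$, and $\mathcal D_{\rm LD}\to\infty$ as $t\to\infty$. The linear rate and both terms are therefore needed. ∎

## C The optimal dimension-free constant

We average the loss on diagonal matrices and identify the average. We then construct losses that approach both bounds in (3). Products and quotients of vectors are taken coordinatewise.

**Lemma C.1 (Rigidity on the orthant).** *Let $\phi:(0,\infty)^D\to[0,\infty)$ be convex and permutation-symmetric, with $\phi(\mathbf 1)=0$. Suppose $x\mapsto\phi(sx)-\phi(x)$ is affine for every $s\in(0,\infty)^D$. Then, for some $a\geq0$,*
$$\phi(x)=a\sum_i(x_i-1-\log x_i).$$

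*Proof.* Average $\phi(sx)$ over $s$ against a smooth, compactly supported probability density. The result is smooth in $x$ and differs from $\phi$ by an affine function. So $\phi$ is smooth.

Differentiating the hypothesis twice at $x=\mathbf 1$ gives $\partial_i\partial_j\phi(s)=c_{ij}/(s_is_j)$ for constants $c_{ij}$. For $i\ne j$,
$$-\frac{c_{ij}}{s_i^2s_j}=\partial_i(\partial_i\partial_j\phi)=\partial_j(\partial_i^2\phi)=0.$$
By symmetry and convexity, all $c_{ii}$ equal some $a\ge0$. Since $\phi$ attains its minimum $0$ at $\mathbf 1$, the formula follows. ∎

**Lemma C.2 (Extremal losses).** *Let $D\ge2$ and $1<k<K$. There is a smooth, strictly convex $\omega$ such that $\mathcal D_\omega$ is $K$-invariant and*
$$\inf_{A\neq B}\frac{\mathcal D_\omega(A,B)}{\mathcal D_{\rm LD}(A,B)}\le\frac1k,\qquad \sup_{A\neq B}\frac{\mathcal D_\omega(A,B)}{\mathcal D_{\rm LD}(A,B)}\ge k.$$

*Proof.* Write $\hat H=B^{-1/2}HB^{-1/2}$, and split $\|H\|_B^2=r+q$ into its scalar and traceless parts:
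$$r=\tfrac1D(\operatorname{tr}\hat H)^2,\qquad q=\big\|\hat H-\tfrac1D(\operatorname{tr}\hat H)I\big\|_{\rm F}^2.$$
Both are unchanged when $(B,H)$ is replaced by $(J\cdot B,J\cdot H)$. So is $\gamma=r/k+q$. Define
$$v(B)=\tfrac1{\sqrt D}\log\det B,\qquad w(B)=\sqrt{\tfrac D{D-1}}\Big(\log B_{11}-\tfrac1D\log\det B\Big).$$
With the unit vector $e=B^{1/2}e_1/\|B^{1/2}e_1\|$, differentiation gives
$$dw[H]=\sqrt{\tfrac D{D-1}}\,\big\langle ee^\top-\tfrac1DI,\hat H\big\rangle,\qquad \nabla^2w[H,H]=\sqrt{\tfrac D{D-1}}\Big(\tfrac1D\|H\|_B^2-(e^\top\hat He)^2\Big).$$
The matrix $ee^\top-I/D$ is traceless, with squared norm $(D-1)/D$. Therefore
$$dv[H]^2=r,\qquad dw[H]^2\le q,\qquad |\nabla^2v[H,H]|\le r+q,\qquad |\nabla^2w[H,H]|\le\sqrt2\,(r+q).$$

For $\eta>0$, let $h(t)=\eta^2\log\cosh(t/\eta)$. Then $|h'|\le\eta$ and $0<h''\le1$, with $h'(0)=0$ and $h''(0)=1$. Set
$$\omega=-\log\det-(1-\tfrac1k)\,h(v)+(k-1)\,h(w).$$
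Its Hessian is
$$\nabla^2\omega[H,H]=\big(1-(1-\tfrac1k)h''(v)\big)\,r+q+(k-1)\,h''(w)\,dw[H]^2+R,$$
where $R$ collects the terms containing $h'$ and satisfies $|R|\le3k\eta(r+q)\le3k^2\eta\gamma$. The other terms sum to a value between $r/k+q=\gamma$ and $r+kq=k\gamma$. Hence
$$(1-3k^2\eta)\,\gamma\le\nabla^2\omega[H,H]\le(k+3k^2\eta)\,\gamma.$$
Choose $\eta$ so small that the left constant is positive and the ratio of the two constants is at most $K$. Then $\omega$ is strictly convex. By (4) and the invariance of $\gamma$, $\mathcal D_\omega$ is $K$-invariant.

At $B=I$ we have $v=w=0$, so $R=0$. The ratio $\nabla^2\omega(I)[H,H]/\|H\|_I^2$ equals $1/k$ for $H=I$ and equals $k$ for $H=e_1e_1^\top-I/D$. By (4), these are the limits of $\mathcal D_\omega/\mathcal D_{\rm LD}$ at $(I+tH,I)$ as $t\to0$. ∎

**Proof of Theorem 4.2.** The multiplicative group $(0,\infty)^D$ is abelian, so it has an invariant mean $\mathfrak m$. This is a positive linear functional on all bounded real functions on the group, with $\mathfrak m(1)=1$, that is unchanged by group translations. For $x,y\in(0,\infty)^D$, define
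$$d(x,y)=\frac1{D!}\sum_{\pi}\mathfrak m_t\Big[\mathcal D\big(\operatorname{diag}(t\,x_\pi),\operatorname{diag}(t\,y_\pi)\big)\Big],$$
where $\pi$ ranges over the permutations of the coordinates. Every pair in this formula lies on the orbit of $(\operatorname{diag}x,\operatorname{diag}y)$. So $d(x,y)$ is well defined, and lies between the infimum and supremum of $\mathcal D$ on that orbit.

Invariance of $\mathfrak m$ gives $d(sx,sy)=d(x,y)$. Thus $d(x,y)=\phi(x/y)$, where $\phi=d(\cdot,\mathbf 1)$. By linearity and positivity of $\mathfrak m$, the function $\phi$ is convex and nonnegative, with $\phi(\mathbf 1)=0$. It is permutation-symmetric by construction. Moreover,
$$\phi(sx)-\phi(x)=d(x,\mathbf 1/s)-d(x,\mathbf 1)$$
is an average of affine functions of $x$, and so is affine. Lemma C.1 gives $\phi(x)=a\,\mathcal D_{\rm LD}(\operatorname{diag}x,I)$. Every orbit contains a pair of this form, which proves (2).

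If $\mathcal D$ is $K$-invariant, its values on the orbit of $z$ lie in $[\mathcal D(z)/K,\;K\mathcal D(z)]$. By (2), so does $a\,\mathcal D_{\rm LD}(z)$, which is (3).

Finally, any bounds $c_1\mathcal D_{\rm LD}\le\mathcal D_\omega\le c_2\mathcal D_{\rm LD}$ with $c_1>0$ for the loss in Lemma C.2 must have $c_2/c_1\ge k^2$. Letting $k\uparrow K$ shows that $K^2$ is optimal. ∎
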